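# An exponential gap between variable and fixed sample size methods for nonconvex problems with finite rank noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of finding an $\varepsilon$-stationary point of the average of $N$ independent samples of a smooth nonconvex function. The noise is assumed to be bounded and of finite rank, with nondegenerate gradient covariance. Four derivatives are assumed bounded on a ball that confines descent. The distribution is unknown and may be discrete.

We give a variable sample size method that uses only the given sample. If $N$ exceeds a polynomial in the dimension and the problem constants, it finds a strict local minimizer to accuracy $\varepsilon$, with high probability, in $N^6+O(N\log(1/\varepsilon))$ evaluations. We then prove that every randomized method that sees only the full average and its derivatives needs more than $\varepsilon^{-1/6}$ calls in the worst case. This holds for every $N$, with dimension and constants polynomial in $\log(1/\varepsilon)$. Thus, on one class of problems, varying the sample size reduces the cost from a power of $1/\varepsilon$ to a power of $\log(1/\varepsilon)$.

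**Key words:** stochastic optimization, sample average approximation, variable sample size, evaluation complexity, lower bounds

## 1 Introduction

We are interested in the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=E(F(x,\xi)), \tag{1}$$

where $F(\cdot,\xi)$ is smooth and possibly nonconvex. Given independent copies $\xi_1,\dots,\xi_N$ of $\xi$, put

$$\hat f_j(x)=\frac1j\sum_{i=1}^jF(x,\xi_i),\qquad j=1,\dots,N.$$

The sample average approximation (SAA) replaces (1) by the task of finding $x$ such that

$$\|\nabla\hat f_N(x)\|\le\varepsilon. \tag{2}$$

One may hand $\hat f_N$ to a general purpose solver. Alternatively, one may move among the averages $\hat f_j$, as in the trust region method of Bastin, Cirillo and Toint [2] and the line search method of Krejić and Krklec [11]. These methods both increase and decrease the sample size, and they end with the full sample. The experiments in [11] show substantial savings. This raises the question of how large the savings can be against the best possible solver for $\hat f_N$.

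Earlier results fall into two groups. The first concerns growing samples and relies on stochastic convergence or strong convexity, see [6], [10]. The second concerns the nonconvex problem (2). Iteration bounds for a variable sample size method are given in [3], and variance reduction attains the cost $O(N+\sqrt N\varepsilon^{-2})$ [9]. These bounds remain powers of $1/\varepsilon$. That is unavoidable if the noise is allowed to vanish, because deterministic lower bounds then apply [4], [7], [15]. Fast local convergence is available when the stationary points of $f$ are assumed nondegenerate, since $\hat f_N$ inherits this property [12], [13]. In that case a fixed sample size solver benefits as well.

We assume nothing about the stationary points of $f$. Instead, we assume that the noise is bounded, has finite rank, and moves the gradient in every direction. We also require four bounded derivatives on a ball that confines descent. One parameter $M$ bounds the dimension, the rank and all constants in these assumptions. For this class we prove the following.

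- A variable sample size method solves (2) at cost $N^6+N\lceil\log_2(1/\varepsilon)\rceil$, with probability $1-O(M^4N^{-1/50})$. It draws no further samples and does not know the distribution (Theorem 4.1).
- If $\varepsilon$ is small and $M$ is at least a fixed power of $\log(1/\varepsilon)$, every method that sees only $\hat f_N$ needs more than $\varepsilon^{-1/6}$ calls in the worst case. It may use randomization and derivatives of all orders, and $N$ is arbitrary (Theorem 5.1).

To our knowledge no separation of this kind was known. It shows that the smaller averages carry information that cannot be recovered efficiently from the full one. The exponents in our upper bound are large, so this is a statement about complexity rather than a practical proposal.

Several ingredients have precedents. That noise can remove worst cases is the principle of smoothed analysis [14], which is applied to convex and gradient dominated functions in [8]. Following a solution along a random path of problems is familiar from polynomial equations [5]. Third order tests for descent appear in [1]. Hidden paths and hidden random vectors are the standard tools of [4], [7], [15]. The main new device here is a function that measures and cancels its own sampling error, in a way that a fixed sample size method cannot falsify.

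Section 2 gives the assumptions. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 contains the lower bound.

## 2 Preliminaries

A *call* $(x,j)$ returns the value and all existing derivatives of $\hat f_j$ at $x$. It costs $j$ evaluations. A *variable sample size method* may use any $j\le N$. A *fixed sample size method* uses only $j=N$, so it does not see the individual terms of the average. Both may be randomized, and other computation is free.

Vector norms are Euclidean, and derivatives are measured in the corresponding operator norms. For $M\ge2$, let $\mathcal P(M)$ be the class of problems that satisfy the following assumptions.

**A1** $F(x,\xi)=f(x)+\xi^T\Phi(x)$, where $\Phi:\mathbb R^n\to\mathbb R^m$ and $n,m\le M$. Moreover $E\xi=0$, $E(\xi\xi^T)=I$ and $\|\xi\|\le M$.

**A2** The functions $f$ and $\Phi$ are $C^4$. For some $R\in[1,M]$, they and their derivatives up to order four are bounded by $M$ on $\|x\|\le2R$, and $f(x)\ge f(0)+1$ for $R\le\|x\|\le2R$.

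**A3** For $\|x\|\le R$ and every unit vector $v$,
$$\operatorname{Var}\big(v^T\nabla_xF(x,\xi)\big)=\|D\Phi(x)v\|^2\ge M^{-2}.$$

The form in A1 means that the functions $F(\cdot,\xi)-f$ lie in a finite dimensional space, with $\xi$ the standardized vector of coefficients. This form arises when $F$ is a polynomial of bounded degree in $x$ or in the underlying random variable, and when that variable has finite support. Our algorithm is not given $f$, $\Phi$, $m$ or $R$.

Throughout we write
$$g_\theta=f+\theta^T\Phi,\qquad \zeta=\frac1N\sum_{i=1}^N\xi_i,$$
so that $\hat f_N=g_\zeta$. The first lemma follows directly from A2.

**Lemma 2.1.** *Let $\|\theta\|\le1/(4M)$. Then $g_\theta$ and its derivatives up to order four are bounded by $2M$ on $\|x\|\le2R$. Every point of this ball with $g_\theta(x)\le g_\theta(0)$ satisfies $\|x\|<R$.*

We also need a quantitative central limit theorem and two Gaussian estimates.

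**Lemma 2.2.** [16, Theorem 1.1] *Let $\xi_1,\dots,\xi_k$ be i.i.d. vectors in $\mathbb R^m$ with mean zero, identity covariance and norm at most $M$. Their sum can be coupled with $Z\sim\mathcal N(0,kI)$ so that*
$$\Big(E\Big\|\sum_{i=1}^k\xi_i-Z\Big\|^2\Big)^{1/2}\le5\sqrt m\,M(1+\ln k).$$

**Lemma 2.3.** *Let $p\in\mathbb R^d$ be Gaussian with covariance $(c/d)I$. If $c\ge1/2$, any fixed ball of radius $0.65$ contains $p$ with probability at most $e^{-d/200}$. If $c=1$ and $Ep=0$, then $P(\|p\|>1.1)\le e^{-d/200}$.*

**Proof.** Among balls of a given radius, the one centered at the mean has the largest probability. Apply the standard bounds $P(\chi_d^2\le(1-t)d)\le e^{-dt^2/4}$ with $t=0.155$, and $P(\chi_d^2\ge(1+t)d)\le e^{-dt^2/8}$ with $t=0.21$. ■

## 3 The Algorithm

The algorithm alternates between the full sample and very small ones. Let $s=\lfloor N^{1/50}\rfloor$ and
$$G_i=F(\cdot,\xi_{2i})-F(\cdot,\xi_{2i-1}),\qquad i=1,\dots,s.$$
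Since $F(\cdot,\xi_j)=j\hat f_j-(j-1)\hat f_{j-1}$, these functions are available from calls with sample size at most $2s$. Ties below are resolved by a fixed rule.

**ALGORITHM 1.**

**S0** Input: $N$, $M$, $\varepsilon$. Put $\lambda=s^{-29}$, $h=s^{-59}$ and $\alpha=h/(M\lambda)$.

**S1** Generate the following independently.

- A vector $u$, uniform on $[0,s^{-48}]^s$.
- An integer $K$, uniform on $\{0,\dots,s^{91}-1\}$.
- A walk $w_0,w_1,\dots$ on the grid $\{0,\dots,s^{32}\}^s$, with $w_0$ uniform. Each step picks a coordinate and a sign uniformly. It moves by one unit, unless this would leave the grid.

**S2** Define
$$\varphi_k=\hat f_N+\sum_{i=1}^s\big(u_i+h(w_{k,i}-w_{K,i})\big)G_i. \tag{3}$$

**S3** Apply Algorithm 2 to $\varphi_0$, starting from $0$, to obtain $x_0$. For $k=0,\dots,K-1$ do the following.

- Let $v_k$ be a unit eigenvector for the least eigenvalue of $\nabla^2\varphi_k(x_k)$.
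- Among $0$, $x_k$ and $x_k\pm\alpha v_k$, take the point with the least value of $\varphi_{k+1}$.
- Apply Algorithm 2 to $\varphi_{k+1}$ from that point to obtain $x_{k+1}$.

**S4** Put $H=\nabla^2\varphi_K(x_K)$. Unless $H\succeq\lambda I$, report failure. Otherwise make $\lceil\log_2(1/\varepsilon)\rceil$ steps $x\leftarrow x-H^{-1}\nabla\hat f_N(x)$ from $x_K$, and return $x$.

The auxiliary algorithm is steepest descent with an additional test.

**ALGORITHM 2.**

**S0** Input: a function $\varphi$ and a point $x$.

**S1** While $\|\nabla\varphi(x)\|>s^{-60}$, put $x\leftarrow x-\nabla\varphi(x)/(2M)$.

**S2** Unless $\nabla^2\varphi(x)\succeq\lambda I$, return $x$.

**S3** Put $A=s^{-30}(\nabla^2\varphi(x))^{-1/2}$. Test all vectors $y=\pm e_i\pm e_j\pm e_l$, where indices may repeat. If one satisfies $\varphi(x+Ay)<\varphi(x)-s^{-60}$, put $x\leftarrow x+Ay$ and go to S1. Otherwise return $x$.

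The reasoning behind the method is as follows. At a point with a nearly flat direction, a small change of the objective permits a comparatively large decrease. The changes in (3) have almost zero mean, so they cannot pay for many such decreases. Hence $x_k$ is well conditioned for most $k$.

The sampling error in $\hat f_N$ makes the last index $K$ behave like a typical one. The vector $u$ smooths this error when $\xi$ is discrete. Step S3 of Algorithm 2 ensures that $u$ can be removed at the end.

## 4 Convergence analysis

In this section A1–A3 hold and $s\ge C'M^4$, where $C'$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute.

Let $B$ be the $m\times s$ matrix with columns $\xi_{2i}-\xi_{2i-1}$. Then
$$\varphi_k=g_{c+hBw_k},\qquad c=\zeta+Bu-hBw_K, \tag{4}$$
where $\|hBw_k\|\le2Ms^{-26}$ and $\|Bu\|\le2Ms^{-47}$. Each $G_i$ and its derivatives up to order four are bounded by $2M^2$ on $\|x\|\le2R$.

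Suppose that $\|c\|\le1/(8M)$. Then Lemma 2.1 applies to every $\varphi_k$ and to $\hat f_N$. All trial steps in S3 of Algorithm 1 have length at most one, and accepted points satisfy $\varphi_k(x)\le\varphi_k(0)$. Thus the iterates stay in $\|x\|<R$. Each move of Algorithm 2 lowers the objective by at least $s^{-120}/(4M)$, so one run makes at most $16M^2s^{120}$ moves.

We first treat the case in which $c$ does not depend on the walk.

**Lemma 4.1.** *Fix $B$ with $BB^T\succeq sI$ and a deterministic vector $c$ with $\|c\|\le1/(8M)$. Perform S3 of Algorithm 1 with $\varphi_k=g_{c+hBw_k}$. Then $\nabla^2\varphi_K(x_K)\succeq\lambda I$ with probability at least $1-17M^4/s$.*

**Proof.** Continue the iteration up to the index $s^{91}$. The point $x_k$ depends only on $w_0,\dots,w_k$. Define the decrease
$$dm_k=\varphi_{k+1}(x_k)-\varphi_{k+1}(x_{k+1})\ge0.$$

The transition matrix of the walk is symmetric, so every $w_k$ is uniform. Consider the conditional expectation of $(\varphi_{k+1}-\varphi_k)(x_k)$ given the past. The two moves of an interior coordinate cancel. A boundary coordinate contributes at most $hM^2/s$, and the expected number of boundary coordinates is at most $2s^{-31}$. Therefore
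$$E\big((\varphi_{k+1}-\varphi_k)(x_k)\big)\le2M^2s^{-91}.$$
Telescoping the values $\varphi_k(x_k)$ gives
$$\sum_{k<s^{91}}E(dm_k)\le4M+2M^2\le4M^2. \tag{5}$$

Call $k$ *flat* if $w_k$ has no boundary coordinate and $v_k^T\nabla^2\varphi_k(x_k)v_k<\lambda$. By A3,
$$\sum_{i=1}^s\big(v_k^T\nabla G_i(x_k)\big)^2=\|B^TD\Phi(x_k)v_k\|^2\ge s/M^2.$$
So some $i$ satisfies $|v_k^T\nabla G_i(x_k)|\ge1/M$, and the next step picks it with conditional probability $1/s$. If this happens and $k$ is flat, Taylor's formula at the better of $x_k\pm\alpha v_k$ gives
$$dm_k\ge\alpha\Big(\frac hM-s^{-60}\Big)-\frac{\alpha^2}2(\lambda+2M^2h)-\frac{M\alpha^3}3\ge\frac{\alpha h}{4M}=\frac{s^{-89}}{4M^2}.$$

By (5), the expected number of flat indices is at most $16M^4s^{90}$. Hence $K$ is flat with probability at most $16M^4/s$. The probability that $w_K$ has a boundary coordinate is at most $2s^{-31}$. ■

The vector $c$ in (4) does depend on the walk. The next lemma shows that this dependence is negligible.

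**Lemma 4.2.** *With probability $1-O(M^4/s)$, Algorithm 1 has $\|c\|\le1/(8M)$ and $H\succeq\lambda I$.*

**Proof.** The columns of $B$ are independent, with mean zero, covariance $2I$ and norm at most $2M$. Thus $E\|BB^T-2sI\|_F^2\le16sM^4$. It follows that $BB^T\succeq sI$ except with probability $16M^4/s$. Condition on values of $\xi_1,\dots,\xi_{2s}$ for which this holds.

Put $X=\zeta+Bu$. We claim that the total variation distance satisfies
$$d_{TV}(X,X+b)=O(M^2/s)\qquad\text{whenever }\|b\|\le2Ms^{-26}. \tag{6}$$

Every $e\in\mathbb R^m$ equals $Be'$ for $e'=B^T(BB^T)^{-1}e$, and $\|e'\|_1\le\sqrt s\|e'\|\le\|e\|$. Since $u$ is uniform on a cube of side $s^{-48}$,
$$d_{TV}(Bu,Bu+e)\le s^{48}\|e\|.$$
Let $X'$ be obtained from $X$ by replacing $\sum_{i>2s}\xi_i$ with the Gaussian vector of Lemma 2.2, coupled independently of $u$. Then
$$d_{TV}(X,X')\le s^{48}\,\frac{5M^2(1+\ln N)}N=O(M^2/s).$$
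The vector $X'$ has an independent Gaussian summand with covariance at least $I/(2N)$. Therefore $d_{TV}(X',X'+b)\le\sqrt{2N}\|b\|=O(M/s)$. The triangle inequality proves (6).

Now $X$ is independent of $K$ and of the walk $w$, and $c=X-hBw_K$. By (6), the laws of $(c,K,w)$ and $(X,K,w)$ differ by $O(M^2/s)$ in total variation. Given $B$, the event in the lemma is determined by this triple. So we may replace $c$ by $X$.

After this replacement, Lemma 4.1 applies conditionally on $X$ whenever $\|X\|\le1/(8M)$. Unconditionally,
$$P\big(\|X\|>1/(8M)\big)\le P\big(\|\zeta\|>1/(16M)\big)\le256M^3/N.$$
Adding the exceptional probabilities completes the proof. ■

It remains to pass from $\varphi_K$ to $\hat f_N$.

**Lemma 4.3.** *On the event of Lemma 4.2, the iteration in S4 converges to a local minimizer $x^*$ of $\hat f_N$ with $\nabla^2\hat f_N(x^*)\succeq\lambda I/2$. After $r$ steps, both $\|x-x^*\|$ and $\|\nabla\hat f_N(x)\|$ are at most $2^{-r}$.*

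**Proof.** Let $A=s^{-30}H^{-1/2}$, so that $\|A\|\le s^{-31/2}$. For $\|y\|\le3$ put $\chi(y)=s^{60}\varphi_K(x_K+Ay)$. Then
$$\|\nabla\chi(0)\|\le s^{-31/2},\qquad\nabla^2\chi(0)=I,\qquad\|D^4\chi\|\le2Ms^{-2}.$$

Algorithm 2 stopped in S3, so $\chi(\pm y)\ge\chi(0)-1$ for every test vector $y$. Write $\Theta=D^3\chi(0)$. Taylor's formula gives $|\Theta[y,y,y]|/6\le1+9/2+1/2=6$. We use the polarization identity
$$48\,\Theta[e_i,e_j,e_l]=\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,\Theta[y_\sigma,y_\sigma,y_\sigma],\qquad y_\sigma=\sigma_1e_i+\sigma_2e_j+\sigma_3e_l.$$
It bounds each entry of $\Theta$ by $6$, so $\|\Theta\|\le6M^{3/2}$. Hence $\|\nabla^2\chi(y)-I\|\le1/4$ for $\|y\|\le1/s$.

Put $\hat\chi(y)=s^{60}\hat f_N(x_K+Ay)$. The derivatives of $\varphi_K-\hat f_N=\sum_iu_iG_i$ are bounded by $2M^2s^{-47}$. So the gradient and the Hessian of $\chi-\hat\chi$ are bounded by $2M^2s^{-5/2}$ and $2M^2s^{-18}$ respectively. Consequently
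$$\|\nabla\hat\chi(0)\|\le\frac1{2s},\qquad\|\nabla^2\hat\chi(y)-I\|\le\frac12\quad\text{for }\|y\|\le\frac1s.$$

The map $y\mapsto y-\nabla\hat\chi(y)$ therefore sends this ball into itself and contracts distances by $1/2$. In the original variables it is the iteration in S4. Its fixed point gives a stationary point $x^*$ with $\nabla^2\hat f_N(x^*)\succeq H/2$. After $r$ steps $\|x-x^*\|\le2^{-r}s^{-16}$, and the gradient norm is at most $2M$ times this distance. ■

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every problem in $\mathcal P(M)$, every $N$ and every $\varepsilon\in(0,1)$, with probability at least $1-CM^4N^{-1/50}$, Algorithm 1 solves (2) at cost at most*
$$N^6+N\lceil\log_2(1/\varepsilon)\rceil.$$
*On this event its output is within $\varepsilon$ of a local minimizer $x^*$ of $\hat f_N$ with $\nabla^2\hat f_N(x^*)\succeq N^{-3/5}I$. The probability is over the sample and the choices in S1.*

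**Proof.** For large $C$ the statement is empty unless $s\ge C'M^4$. Lemmas 4.2 and 4.3 then give everything except the cost.

Step S3 contains at most $s^{91}$ runs of Algorithm 2. Each run makes at most $16M^2s^{120}$ moves, with $O(M^3)$ evaluations of $\varphi_k$ per move. One such evaluation costs at most $N+4s^2\le2N$. The total is $O(M^5s^{211}N)$, which is below $N^6$. Each step in S4 costs $N$. ■

## 5 A lower bound for fixed sample size

We construct a family $g_\theta$, affine in $\theta\in[-1,1]^n$, with variables $x=(y,z)$. The function determines the noise acting on $y$ one binary digit at a time. It stores the digits in $z$ and subtracts the resulting estimate. When the noise has been cancelled, what remains is a deterministic problem with a long hidden path.

A method could escape this by storing a wrong digit. To prevent that, each digit is stored at a secret location, which is disclosed only near a point $p$. The full average reveals $p$ only in a mixture with a random mask. The weight of the mask is the error of the digit, so a wrong digit hides its own location. Two different averages would in general separate $p$ from the mask.

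### 5.1 The construction

From now on $\varepsilon$ is below a small absolute constant. Choose a power of two $T$ with $2\varepsilon^{-1/6}\le T<4\varepsilon^{-1/6}$, and put
$$L=5\log_2T,\qquad d=1000L,\qquad D=6d+1,\qquad J=DL,\qquad n=D+5Jd.$$
Thus $n=O(\log^3(1/\varepsilon))$.

**Cutoffs.** Fix a $C^\infty$ function $\psi$ with $\psi=1$ on $(-\infty,0]$, $\psi=0$ on $[1,\infty)$ and $\psi'<0$ on $(0,1)$. For $0<a<b$ let
$$\beta_{a,b}(u)=\psi\Big(\frac{\|u\|-a}{b-a}\Big).$$
Its derivatives are bounded independently of the dimension, and $-\nabla\beta_{a,b}(u)$ is a nonnegative multiple of $u$.

Define the wall $W(u)=(1-\beta_{2,3}(u))\|u\|$. Its gradient is a nonnegative multiple of $u$, vanishes for $\|u\|\le2$, and has norm one for $\|u\|\ge3$. In particular,
$$\nabla W(u)^T(u-p)\ge0\qquad\text{if }\|p\|\le2. \tag{7}$$

**Blocks.** The vector $y\in\mathbb R^D$ consists of a scalar block $t$ and six blocks in $\mathbb R^d$, the first of which is called $v$. The vector $z$ has five blocks in $\mathbb R^d$ for each *stage* $j=1,\dots,J$.

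For any integer $j$ let $\delta_j=2^{-\lceil j/D\rceil}$, and let $i(j)\in\{1,\dots,D\}$ be congruent to $j$ modulo $D$. For each stage, choose five $d$-dimensional blocks of $y$ that do not contain the coordinate $i(j)$. Number them by residues modulo 5, and do the same with the five blocks of $z$ belonging to that stage. For an integer $a$, let $y_{j,a}$ and $z_{j,a}$ be the blocks numbered $a\bmod5$.

**Claims.** A *claim* is a pair $(j,a)$, where $j$ is a stage and $a$ is an integer with $|a|\delta_j\le1$. It is *true* for $\theta$ if
$$|\theta_{i(j)}-a\delta_j|<\delta_j,$$
and *false* otherwise.

Each claim has a gate center $p_{j,a}$, a mask $q_{j,a}$ and a storage location $r_{j,a}$. These vectors, together with path vertices $\gamma_1,\dots,\gamma_T$, are drawn independently from $\mathcal N(0,I_d/d)$. We call the data *regular* if all these vectors have norm at most $1.1$ and any two storage locations are more than one unit apart.

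**Reading the storage.** Put
$$\rho_{j,a}=\beta_{0.2,0.3}(z_{j,a}-r_{j,a}),\qquad S_j=\sum_a\rho_{j,a}.$$
For $1-D\le j\le0$ there is a single function $\rho_{j,0}=S_j=1$. We also put $S_{J+1}=0$. For $1\le j\le J+1$ define
$$A_j=\psi(2S_j)\prod_{l=1}^{j-1}\psi(2-2S_l),$$
$$\nu_j=\sum_{l=j-D}^{j-1}\frac{\sum_bb\,\delta_l\,\rho_{l,b}}{S_l}\,e_{i(l)},\qquad\omega_{j,a}=\frac1{S_{j-D}}\sum_{b:\,|a-2b|\le2}\rho_{j-D,b}.$$

The factor $A_j$ selects the first stage with nothing stored. The vector $\nu_j\in\mathbb R^D$ is the current estimate of the noise on $y$. The weight $\omega_{j,a}$ selects the claims that refine the previous estimate of coordinate $i(j)$.

At any point at most one $A_j$ is nonzero. The denominators are at least $1/2$ on the support of $A_j$. Hence $A_j\nu_j$ and $A_j\omega_{j,a}$ extend by zero to $C^\infty$ functions.

**The test of a claim.** Let
$$\begin{aligned}U_{j,a}={}&\frac{\delta_j}2\|y_{j,a}\|^2-\big(\delta_jp_{j,a}+(\theta_{i(j)}-a\delta_j)q_{j,a}\big)^Ty_{j,a}\\&-\beta_{0.6,0.65}(y_{j,a}-p_{j,a})\,\big(4+r_{j,a}^Tz_{j,a}\big).\end{aligned} \tag{8}$$

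**The hidden path.** Put $\gamma_0=0$. For $k=1,\dots,T$ and $(k-1)/T\le t\le k/T$ let
$$\gamma(t)=\psi(Tt-k+1)\gamma_{k-1}+\big(1-\psi(Tt-k+1)\big)\gamma_k.$$
Extend $\gamma$ by constants outside $[0,1]$. Fix $c_1>0$ with $9c_1\max|\psi'|\le1/2$ and put
$$\Psi(t,v)=-t+2(t+5)\big(1-\beta_{0.1,0.2}(v-\gamma(t))\big)+c_1\psi(t+2)\|v\|^2.$$

**The objective.** Let $V_\theta=\kappa V^{(1)}+\kappa^2V^{(2)}+\kappa^3V^{(3)}$, where
$$V^{(1)}=-\sum_{j,a}\beta_{0.1,0.4}(z_{j,a}-r_{j,a}),\qquad V^{(3)}=-\sum_{j=1}^{J+1}A_j\nu_j^Ty,$$
$$V^{(2)}=\frac12\|z\|^2+\sum_{j,a}A_j\omega_{j,a}U_{j,a}+T^{-4}A_{J+1}\Psi.$$

To choose $\kappa$, consider regular data and points whose blocks have norm at most 4. Near such a point, each stage has at most five nonzero storage bumps and at most 25 nonzero weights $A_j\omega_{j,a}$. The derivatives up to order four of $A_j$ are $O(J^4)$, and those of $\Psi$ are $O(T^4)$. So the three functions $V^{(i)}$ and their derivatives up to order four are bounded by $n^{C_0}$, for an absolute constant $C_0\ge1$.

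We take $\kappa=n^{-C_0-1}$. Since $T^5=O(\varepsilon^{-5/6})$ and $\varepsilon$ is small,
$$\varepsilon\le\kappa^3T^{-5}\le\kappa^3\delta_j\qquad(j\le J). \tag{9}$$

Let $\bar x$ be obtained by replacing each block $u$ of $x$ with $\beta_{3,4}(u)u$. Finally, define
$$g_\theta(x)=\sum_{\text{blocks }u}W(u)+\kappa^3\theta^Tx+V_\theta(\bar x). \tag{10}$$

**Lemma 5.1.** *Let the data be regular and let $\xi$ be uniform on $\{-1,1\}^n$. Then $F(x,\xi)=g_\xi(x)$ belongs to $\mathcal P(M)$ for some $M=n^{O(1)}$.*

**Proof.** The function (10) is affine in $\theta$. So A1 holds with $f=g_0$ and $\Phi_i=g_{e_i}-g_0$. We have $f(0)\le1$ and $f(x)\ge\|x\|-3n-1$. Together with the bounds above, this gives A2 with $R=3n+3$.

The part of $V_\theta$ that depends on $\theta$ is
$$-\kappa^2\sum_{j,a}\theta_{i(j)}A_j\omega_{j,a}\,q_{j,a}^Ty_{j,a}.$$
The nonnegative functions $A_j\omega_{j,a}$ have zero gradient wherever they vanish. So at most one stage $j$ contributes to $D\Phi(x)$. Its term does not depend on the block that contains $i=i(j)$. Hence
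$$D\Phi(x)=\kappa^3I+e_ib^T,\qquad b_i=0,\quad\|b\|\le1.$$
The inverse of this matrix is $\kappa^{-3}I-\kappa^{-6}e_ib^T$, whose norm is at most $2\kappa^{-6}$. This gives A3. ■

### 5.2 Points with small gradient

We begin with the hidden path.

**Lemma 5.2.** *There is an absolute constant $c_2>0$ such that the following holds for regular data. Let $|t|<3$, $\|v\|<3$ and $\mu\ge0$. If the gradient of $\Psi(t,v)+\mu W(t)+\mu W(v)$ has norm less than $c_2/T$, then $t>2$ and $\|v-\gamma(t)\|<0.2$.*

**Proof.** Notice that $\gamma(t)=\gamma'(t)=0$ wherever $\psi(t+2)\ne0$. We exclude three cases.

1) Let $t\le-2$. Every contribution to the gradient in $v$ is a nonnegative multiple of $v$, and one of them is $2c_1v$. This settles the case $\|v\|\ge0.1$. If $\|v\|<0.1$, the derivative in $t$ is $-1+\mu W'(t)\le-1$.

2) Let $t>-2$ and $\|v-\gamma(t)\|\ge0.2$. Then $W'(t)\ge0$, and the derivative in $t$ is at least $-1+2-1/2=1/2$.

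3) Let $-2<t\le2$ and $\|v-\gamma(t)\|<0.2$. Both walls have zero gradient. Write $b=\beta_{0.1,0.2}(v-\gamma(t))$. The derivative along $(1,\gamma'(t))$, a vector of norm $O(T)$, differs from $1-2b$ by at most $1/2$.

If $b\notin[1/8,7/8]$, this derivative has absolute value at least $1/4$. If $b\in[1/8,7/8]$, the gradient of the bump in $v$ is bounded away from zero. The last term of $\Psi$ cannot cancel it, because both contributions are nonnegative multiples of $v-\gamma(t)$. ■

Call $x$ *admissible* for $\theta$ if every false claim $(j,a)$ satisfies
$$\|\bar y_{j,a}-p_{j,a}\|>0.65\qquad\text{and}\qquad\|\bar z_{j,a}-r_{j,a}\|>0.4.$$
The next lemma is the key property of the construction.

**Lemma 5.3.** *Let the data be regular, let $\theta\in[-1,1]^n$, and let $x$ be admissible for $\theta$. If $\|\nabla g_\theta(x)\|\le\varepsilon$, then $\bar x=x$, $t>2$ and $\|v-\gamma(t)\|<0.2$.*

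**Proof.** *All blocks are bounded.* The last two terms of (10) have gradient $O(1/n)$. A block of norm at least 3 has a wall gradient of norm one. So all blocks have norm less than 3, and the map $x\mapsto\bar x$ is the identity near $x$.

*The storage is unambiguous.* Suppose that $0.2\le\|z_{j,a}-r_{j,a}\|\le0.3$ for some claim. In this block the wall and all other storage bumps vanish. The term $\kappa V^{(1)}$ contributes a gradient of norm at least a constant times $\kappa$, while the remaining terms contribute $O(\kappa/n)$. By (9) this is impossible. Therefore every $\rho_{j,a}$ is constant near $x$, with value 0 or 1.

Let $j\in\{1,\dots,J+1\}$ be the first index with $S_j=0$. Near $x$ we have $A_j=1$, all other $A_l$ vanish, and $\nu_j$ and $\omega_{j,a}$ are constant. By admissibility, every stored claim is true. The indices $j-D,\dots,j-1$ cover each coordinate of $y$ once, so
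$$|\theta_i-\nu_{j,i}|\le2\delta_j,\qquad i=1,\dots,D. \tag{11}$$
For indices $l\le0$ we have used $|\theta_i|\le1=\delta_l$.

*No stage is empty.* Suppose that $j\le J$. Choose a claim $(j,a)$ with $|\theta_{i(j)}-a\delta_j|\le\delta_j/2$.

Every $b$ with $\rho_{j-D,b}=1$ satisfies $|\theta_{i(j)}-2b\delta_j|\le2\delta_j$, and hence $|a-2b|\le2$. Thus $\omega_{j,a}=1$, and $\omega_{j,a'}=0$ whenever $|a'-a|\ge5$. So no other active test uses the blocks $y_{j,a}$ and $z_{j,a}$. Moreover, every other claim with storage in the block $z_{j,a}$ is false, and its bump vanishes near $x$.

Write $Y,Z,p,q,r$ for $y_{j,a},z_{j,a},p_{j,a},q_{j,a},r_{j,a}$. Since $4+r^TZ>0$, formulas (8), (10) and (11) give
$$\nabla_Yg_\theta=\nabla W(Y)+\kappa^2(\delta_j+\mu)(Y-p)-\kappa^2(\theta_{i(j)}-a\delta_j)q+e,$$
where $\mu\ge0$ and $\|e\|\le2\kappa^3\delta_j\sqrt d$. Take the inner product with $Y-p$ and use (7) and (9). We obtain
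$$\|Y-p\|\le0.55+3\kappa\sqrt d<0.6.$$

So the bump in (8) equals one, and
$$\nabla_Zg_\theta=\nabla W(Z)+(\kappa^2+\mu')(Z-r)+e',$$
where $\mu'\ge0$ and $\|e'\|\le\kappa^3\sqrt d$. The same argument gives $\|Z-r\|\le2\kappa\sqrt d<0.2$. Then $\rho_{j,a}=1$, which contradicts $S_j=0$.

*The hidden path is active.* We have shown that $j=J+1$. The gradient of $g_\theta$ in $(t,v)$ is therefore that of $\kappa^2T^{-4}\Psi+W(t)+W(v)$, plus an error. By (11), this error has norm at most $\kappa^3T^{-5}\sqrt D$. With $\mu=T^4/\kappa^2$, inequality (9) yields
$$\big\|\nabla\big(\Psi+\mu W(t)+\mu W(v)\big)\big\|\le\kappa(1+\sqrt D)/T<c_2/T.$$
Lemma 5.2 completes the proof. ■

### 5.3 The separation

**Theorem 5.1.** *There are absolute constants $C_1$ and $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $M\ge(\log(1/\varepsilon))^{C_1}$ and $N\ge1$. For every randomized fixed sample size method that makes at most $\varepsilon^{-1/6}$ calls, there is a $C^\infty$ problem in $\mathcal P(M)$ on which it solves (2) with probability at most $\varepsilon$. This remains true if the method is told the distribution of $\xi$ and the vectors $\xi_1,\dots,\xi_N$.*

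**Proof.** Use the problem of Lemma 5.1 with random data. Fix the sample and the random choices of the method, and put $\theta=\zeta$. Regard the output as one more call, so that there are at most $T$ calls.

Let $\mathcal I$ consist of the vectors $p,q,r$ of all true claims and the mixtures
$$\delta_jp_{j,a}+(\theta_{i(j)}-a\delta_j)q_{j,a}$$
of all false claims. We define an auxiliary run of the method, in which the $k$th call is answered from (10) with two changes.

- All bumps centered at $p_{j,a}$ or $r_{j,a}$ for a false claim are replaced by zero.
- If the point called has $\bar t>k/T$, the bump in $\Psi$ is replaced by zero.

For $\bar t\le k/T$, the curve $\gamma$ and all its derivatives at $\bar t$ depend only on $\gamma_1,\dots,\gamma_k$. So the $k$th answer depends only on $\mathcal I$ and these vertices. The $k$th point called is then determined by $\mathcal I$ and $\gamma_1,\dots,\gamma_{k-1}$. Condition on this information.

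For a false claim, put $\Delta=\theta_{i(j)}-a\delta_j$, so that $|\Delta|\ge\delta_j$. The vector $p_{j,a}$ is conditionally Gaussian with covariance
$$\frac{\Delta^2}{\delta_j^2+\Delta^2}\,\frac Id\succeq\frac I{2d},$$
and $r_{j,a}$ keeps its original law. If $\bar t>k/T$, then $\gamma(\bar t)$ is a convex combination of at most two of $\gamma_k,\dots,\gamma_T$. So it is also Gaussian with covariance $(c/d)I$ for some $c\ge1/2$.

Call the $k$th point *exceptional* if it is not admissible, or if $\bar t>k/T$ and $\|\bar v-\gamma(\bar t)\|\le0.2$. The number of claims is $Q\le3JT^5$. By Lemma 2.3, the auxiliary run contains an exceptional point with probability at most $T(2Q+1)e^{-d/200}$.

The data are irregular with probability at most $(3Q+T+Q^2)e^{-d/200}$. Here Lemma 2.3 is applied to each vector and to half the difference of any two storage locations. We have $e^{-d/200}\le T^{-25}$ and $\varepsilon\ge T^{-6}$. So the two probabilities sum to $O(J^2T^{-15})$, which is at most $\varepsilon/2$.

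Near a point that is not exceptional, all deleted bumps vanish identically. Outside the two events above, induction therefore shows that the true and auxiliary runs coincide. The output is then admissible and violates the conclusion of Lemma 5.3, so it does not satisfy (2).

Now average over the sample and the choices of the method. The probability that the data are irregular or the method succeeds is at most $\varepsilon/2$. Hence some regular data give success probability at most $\varepsilon$. By Lemma 5.1 and $n=O(\log^3(1/\varepsilon))$, the corresponding problem belongs to $\mathcal P(M)$. ■

Combining Theorems 4.1 and 5.1 gives the gap announced in the title.

**Corollary 5.1.** *For small $\varepsilon$, let $M=(\log(1/\varepsilon))^{C_1}$ and $N=\lceil(100CM^4)^{50}\rceil$. On every problem in $\mathcal P(M)$, Algorithm 1 solves (2) with probability at least $0.99$ at cost $(\log(1/\varepsilon))^{O(1)}$. Every fixed sample size method with the same success probability on this class needs a budget of more than $\varepsilon^{-1/6}$ calls.*

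These results concern the two classes of methods, and they do not analyze the particular sample size rule of [11]. Two questions remain open. The first is whether Theorem 4.1 holds without the finite rank assumption. The second concerns methods that only increase the sample size: Theorem 5.1 does not cover them, while Algorithm 1 returns to small samples at every iteration before S4.
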